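# Residual Belief Propagation without Contraction: Contradictory Signals in Attractive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual belief propagation (RBP) is used mainly on models where belief propagation is not a contraction, yet the analysis that motivated it assumes contraction. Its inventors suggested that it succeeds by keeping contradictory signals from building up. In this work, we ask whether some measure of contradiction actually decreases under RBP. We find one for all attractive binary models: the smaller of the largest upward residual and the largest downward residual never increases. We first deduce that RBP can fail to halt only by approaching an exact tie, and show that such ties exist. Randomizing the damping, or rounding the priorities, by an arbitrarily small amount makes RBP halt after polynomially many updates on every attractive model. We then show that unmodified RBP, with enough damping, converges to a local minimum of the Bethe free energy for almost every uniform shift of the fields. Finally, we study strongly coupled grids with weak evidence. There RBP avoids the opposing domains created by synchronous propagation, but a single observation can overrule all the others.

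## 1 Introduction

Belief propagation (BP) is a standard method of approximate inference in graphical models. On graphs with loops, the order in which its messages are sent affects how long it runs, whether it stops, and what it returns.

Elidan, McGraw and Koller (2006) proposed always sending the message that would change the most. In their experiments this *residual belief propagation (RBP)* converged far more often than other schedules. Their analysis assumes that the update is a max-norm contraction. Under that assumption every fair schedule converges to the same point, so the analysis cannot account for the difference. They offered an informal conjecture instead: other schedules let distant parts of the network generate contradictory signals, while RBP spreads one signal before its rivals can develop.

In this paper, we ask whether this explanation can be made into a theorem. *Is there a measure of contradiction that RBP never increases, and what does it imply about where RBP ends up?* We answer the question for attractive binary models on arbitrary graphs. We allow interactions of any strength, evidence of both signs, and any initial messages. Such models can have many fixed points, and both synchronous and round-robin BP can oscillate on them.

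The measure comes from restoring the sign of the residual. Some messages want to rise and others to fall, and we define the *conflict* as the largest residual on the weaker side. RBP always serves the stronger side, and in an attractive model this cannot strengthen the weaker one. The residual may grow by orders of magnitude during a run, but the conflict cannot grow at all.

We draw three consequences. First, only a persistent tie between the two sides can keep RBP from halting, and arbitrarily small changes to the implementation remove such ties in polynomial time. Second, when the steps are small, ties are exceptional even with no change to the algorithm. RBP then selects a stable fixed point that depends monotonically on the evidence. Third, on grids the first signal to become strong takes over the whole network. This is the conjectured mechanism, and we show that it can also produce the wrong answer.

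## 2 Residual Propagation in Attractive Models

We consider distributions over $\mathbf{x}\in\{-1,1\}^n$ of the form
$$P(\mathbf{x})\propto\exp\Big(\sum_{ij\in E}J_{ij}x_ix_j+\sum_i h_ix_i\Big).$$
The model is *attractive* if all $J_{ij}>0$. The fields $h_i$ are arbitrary. Representing each of the $M=2|E|$ messages by half its log-odds, the sum-product update is
$$f_{i\to j}(\mathbf{v})=g_{ij}\Big(h_i+\sum_{k\in\mathcal{N}_i-\{j\}}v_{k\to i}\Big),\qquad g_{ij}(x)=\operatorname{artanh}(\tanh J_{ij}\tanh x).\tag{1}$$
We call the messages in this sum the *inputs* of $i\to j$. The function $g_{ij}$ is odd and strictly concave on $[0,\infty)$, with $0<g_{ij}'\le\tanh J_{ij}$ and $|g_{ij}|<J_{ij}$.

Fix a cube $\mathcal{R}$ of side $R$ that contains the initial messages and $\prod_{i\to j}[-J_{ij},J_{ij}]$. Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the max-norm. Much of our analysis uses only the following property of Eq. (1), which the max-product update shares.

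**Assumption 2.1:** The map $f:\mathcal{R}\to\mathcal{R}$ is continuous. Each $f_m$ is nondecreasing in every coordinate and does not depend on $v_m$. ∎

The *signed residual* of message $m$ is $s_m(\mathbf{v})=f_m(\mathbf{v})-v_m$, and its *residual* is $|s_m|$. Let $r(\mathbf{v})=\max_m|s_m(\mathbf{v})|$. At time $t$, a *run* of RBP selects any message of largest residual and sets
$$v_m(t+1)=v_m(t)+\eta_t\,s_m(\mathbf{v}(t)).\tag{2}$$
The *step sizes* $\eta_t\in(0,1]$ of a run are assumed to be bounded away from zero, and $\eta_t=1$ means no damping. We write $r(t)$ for $r(\mathbf{v}(t))$. The run *halts at tolerance* $\epsilon$ at the first time $T_\epsilon$ with $r(t)<\epsilon$. It *converges* if $\mathbf{v}(t)$ has a limit when the updates are continued forever. Such a limit is a fixed point, because $\eta_tr(t)\to0$.

Relabeling the states of a variable does not change any residual. Our results therefore extend to models that become attractive after relabeling. We will also need one standard fact.

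**Lemma 2.2:** *Suppose $f$ maps a compact box into itself and contracts the distance $\max_m|\psi_m(v_m)-\psi_m(w_m)|$ there by a factor $\alpha<1$, where each $\psi_m$ is continuous and strictly increasing. Then every run that enters the box converges to the unique fixed point in it.*

**Proof:** The run stays in the box. Let $\omega_m$ be the difference between the upper and lower limits of $\psi_m(v_m(t))$. If $m$ is updated finitely often, then $\omega_m=0$. Otherwise the limit points of $v_m(t)$ lie between the lower and upper limits of $f_m(\mathbf{v}(t))$, so $\omega_m\le\alpha\max_k\omega_k$. Hence all $\omega_m$ vanish. ∎

## 3 Halting of Residual Propagation

### 3.1 The Conflict Never Increases

Let $r^+=\max_m\max(s_m,0)$ and $r^-=\max_m\max(-s_m,0)$. We define the *conflict* as
$$\kappa=\min(r^+,r^-).$$
A *phase* of a run is a maximal sequence of consecutive updates that all raise messages or all lower them. If the run reaches a fixed point, its current phase lasts forever. Let $t_k$ be the time at which phase $k$ begins, and call $\theta_k=r(t_k)$ its *level*.

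**Theorem 3.1:** *Under Assumption 2.1, the conflict is nonincreasing along every run, and*
$$\theta_{k+1}\le\kappa(t_k)\le\theta_k.\tag{3}$$
*If the step sizes are at least $a$, each phase contains at most $L=MR/(a\epsilon)$ updates before time $T_\epsilon$.*

**Proof:** By symmetry, suppose that $m$ is raised at time $t$, so that $\kappa(t)=r^-(t)$. The signed residual of $m$ becomes $(1-\eta_t)s_m\ge0$, and no other signed residual decreases. Therefore
$$\kappa(t+1)\le r^-(t+1)\le\kappa(t).$$
If a new phase begins at time $t+1$, its level is $r^-(t+1)$, which gives Eq. (3). Finally, each update in a phase before $T_\epsilon$ moves $\sum_mv_m$ by at least $a\epsilon$ in the same direction, and this sum lies in an interval of length $MR$. ∎

A run that never halts must therefore have infinitely many phases, with $r^+(t_k)$ and $r^-(t_k)$ tending to the same positive limit. This can happen.

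**Example 3.2:** Take three layers of two variables each, and join all variables in different layers. Use zero fields and a common coupling with $\tanh J>1/2$. Let $X>0$ solve $g(2X)=X$. Choose $c_0\in(X,2X)$ and $c_1\in(g(2c_0),c_0)$, and set $c_{k+2}=g(2c_k)$. The sequence $c_k$ decreases strictly to $X$.

Order the layers cyclically. The forward messages form three bundles $E_0,E_1,E_2$ of four messages, each bundle feeding the next. Suppose that the backward messages are zero and the bundles hold the values $(c_k,c_{k+2},-c_{k+1})$.

Each message in $E_0$ has residual $c_k+c_{k+3}>2X$. While these four messages are being sent, the residuals in $E_1$ are at most $c_{k+2}+c_{k+5}$, and those in $E_2$ equal $c_{k+1}+c_{k+4}$. A backward message has only one forward input, so its residual is below $c_0<2X$. Undamped RBP therefore sends exactly the four messages of $E_0$.

Afterwards $(E_2,E_0,E_1)$ holds $-(c_{k+1},c_{k+3},-c_{k+2})$. Up to sign and rotation, this is the original pattern with $k$ increased by one. The largest residual thus exceeds $2X$ forever, however ties are broken. ∎

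### 3.2 Removing Ties

We now show that this behavior is fragile. Our first remedy keeps the selection rule and draws the step size from an arbitrarily short interval. Let $d$ be the maximum degree. Let $\gamma\in(0,1]$ be a lower bound on $\partial f_k/\partial v_m$ over $\mathcal{R}$ whenever $m$ is an input of $k$. For bounded degrees, potentials and initial messages, $\gamma$ does not depend on the size of the graph.

**Theorem 3.3:** *Suppose that each step size is drawn independently and uniformly from $[a,b]$, where $0<a<b\le1$, after the message has been selected. Then for every attractive model, all initial messages and all $\epsilon\le R$,*
$$\mathbb{E}[T_\epsilon]\le\frac{10\,d}{\gamma a^2(b-a)}\Big(\frac{MR}{\epsilon}\Big)^3.$$

**Proof:** An update rewrites at most $d$ signed residuals, including its own. Before $T_\epsilon$, each new value is a monotone function of $\eta_t$ with slope at least $\gamma\epsilon$ in magnitude.

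Fix an interval $W$ of length $w=\gamma\epsilon(b-a)/(4dL)$. Call a rewriting a *hit* if the new residual lies in $W$. Conditionally on the past, the expected number of hits in one update is at most
$$\frac{2dw}{\gamma\epsilon(b-a)}=\frac1{2L}.$$

Stop the run at $\min(T_\epsilon,T)$ for a fixed $T$. By Eq. (3), the phases with level in $W$ are consecutive. Let $S$ be the number of updates in these phases and $H$ the number of hits they produce. Whether an update belongs to these phases is determined before its step size is drawn, so $\mathbb{E}[H]\le\mathbb{E}[S]/(2L)$.

Each such phase begins by overwriting a residual that lies in $W$. That residual either was present when the first of these phases began, or was written by one of the $H$ hits. There are therefore at most $M+H$ such phases, and $S\le L(M+H)$. Taking expectations gives $\mathbb{E}[S]\le2LM$.

All levels lie in $(0,R]$. Since $R/w\ge4$, this range is covered by at most $5R/(4w)$ intervals of length $w$. Summing over them and letting $T\to\infty$ proves the bound. ∎

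Our second remedy is deterministic and needs no damping. In *bucketed RBP*, a message is stored in bucket $j\ge0$ if its residual lies in $[\epsilon(1+\delta)^j,\epsilon(1+\delta)^{j+1})$. Each bucket is a stack, and we update the top message of the highest nonempty bucket. That message, and every message whose bucket has changed, is then moved to the top of its current bucket. Messages with residual below $\epsilon$ are not stored. The selected residual is always within a factor $1+\delta$ of the largest.

**Theorem 3.4:** *Under Assumption 2.1, bucketed RBP with step sizes at least $a$ halts within $(1+1/\delta)M^2R/(a\epsilon)$ updates. If the choice within the highest bucket instead favors the sign of the previous update, it halts within $2(1+1/\delta)MR/(a\epsilon)$ updates.*

**Proof:** Stage $j$ begins when the buckets above $j$ are first all empty, and ends when bucket $j$ and those above it are first all empty. Call an entry *old* if it has remained in place in bucket $j$ since the stage began.

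When an old entry is selected, all entries in buckets $j$ and above are old. Suppose that it is raised. Raising messages creates no negative signed residual and enlarges none. Hence all new entries in these buckets have positive signed residual, and messages are raised until the next old entry is selected. The case of lowering is symmetric. The stage thus consists of at most $M$ monotone stretches.

With the alternative rule, one sign is served until it disappears from buckets $j$ and above. Serving the other sign cannot bring it back, so there are at most two stretches.

Each stretch in stage $j$ has at most $L(1+\delta)^{-j}$ updates. Summing over $j$ gives both bounds. ∎

Varying the step size does not similarly rescue fixed schedules, as the familiar period-two oscillation shows.

**Example 3.5:** Choose $J>0$, then $H$ with $g(H)\ge0.9J$, and then $d$ with $(d-1)g(J)\ge60H$. On $K_{d,d}$, take any fields in $[H,2H]$ on one side and in $[-2H,-H]$ on the other. Start from zero and use any step sizes in $[3/4,1]$.

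After one synchronous sweep, the two sides send messages of opposite signs, with magnitudes in $[0.4J,J]$. The inputs of each message then outweigh its field by at least $H$. In the next sweep the message changes sign, and its magnitude is at least $\frac34(0.9J)-\frac14J>0.4J$. This repeats forever.

For a round-robin example, subdivide each edge by a variable with zero field. Update all messages into the new variables, and then all messages out of them. The latter alternate in sign with magnitude at least $(\frac34\cdot0.4-\frac14)g(J)=g(J)/20$, and the same induction applies. ∎

## 4 Convergence to a Stable Fixed Point

We now return to RBP exactly as defined in Eq. (2). Fix an attractive model and the initial messages, and let $f^\zeta$ be the update obtained by adding $\zeta\in\mathbb{R}$ to every field. We will show that, for almost every $\zeta$, all runs with small enough steps converge to the same stable fixed point.

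The difficulty is that runs with different fields follow different schedules, so monotonicity of $f$ does not directly compare them. We overcome this by comparing them at matching residuals. Let $\Lambda$ be a common max-norm Lipschitz constant of the maps $f^\zeta$. For $\zeta<\zeta'$, compactness gives $\sigma>0$ with $f^{\zeta'}\ge f^\zeta+\sigma$ on $\mathcal{R}$. Primes refer to $\zeta'$ throughout.

**Lemma 4.1:** *Consider runs for $\zeta$ and $\zeta'$ in which no update moves a message by more than $\beta\le\sigma/(2\Lambda)$. Interleave them so that a run advances only when its largest residual is at least that of the other minus $\sigma/2$. Then $\mathbf{v}'\ge\mathbf{v}-\beta$ throughout.*

**Proof:** The inequality holds initially. It can be violated only when some $v_m$ is raised or some $v'_m$ is lowered. In either case, the interleaving rule gives $s'_m-s_m\le\sigma/2$. By the induction hypothesis and monotonicity,
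$$s'_m-s_m\ge\sigma-\Lambda\beta-(v'_m-v_m)\ge\sigma/2-(v'_m-v_m).$$
Hence $v'_m\ge v_m$ before the update, and $v'_m\ge v_m-\beta$ after it. ∎

Next we show that a run that does not halt must move a definite distance in both directions from each of its states.

**Lemma 4.2:** *Suppose $r(t)\ge\epsilon$ for all $t$. For every $t_0$, some message later lies at least $\epsilon/\Lambda$ below its value at $t_0$, and some message later lies at least $\epsilon/\Lambda$ above its value at $t_0$.*

**Proof:** The messages are bounded and the moves are bounded away from zero, so some message is both raised and lowered infinitely often. Let $t_2$ be the first time at which a message $k$ that has been raised since $t_0$ is lowered. Its preceding update, at a time $t_1\ge t_0$, raised it.

We have $s_k\ge0$ at time $t_1+1$ and $s_k\le-\epsilon$ at time $t_2$, and $v_k$ is unchanged in between. Hence some message $m$ has $v_m(t_2)\le v_m(t_1+1)-\epsilon/\Lambda$. By the choice of $t_2$, message $m$ was not raised between $t_0$ and $t_1$. Thus $v_m(t_2)\le v_m(t_0)-\epsilon/\Lambda$. The other claim is symmetric. ∎

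Call $\zeta$ *good* if, for every $\epsilon>0$, there is $b>0$ such that all runs for $f^\zeta$ with step sizes at most $b$ halt at tolerance $\epsilon$.

**Proposition 4.3:** *All but countably many $\zeta$ are good.*

**Proof:** Suppose not. Then there are $\epsilon>0$ and uncountably many $\zeta$ that have runs $\mathbf{v}^1,\mathbf{v}^2,\ldots$, where $\mathbf{v}^j$ has step sizes at most $1/j$ and $\inf_tr^j(t)\ge\epsilon$. Put $\nu=\epsilon/\Lambda$.

For each such $\zeta$, pass to a subsequence along which $\inf_tr^j(t)$ tends to a limit $\theta$. For $\lambda>\theta$ and large $j$, consider the part of run $j$ that starts at the first time $r^j\le\lambda$. Let $\mathrm{lo}^j(\lambda)$ and $\mathrm{hi}^j(\lambda)$ be its coordinatewise infimum and supremum. By a diagonal argument, we may assume that these converge to $\mathrm{lo}(\lambda)$ and $\mathrm{hi}(\lambda)$ for every rational $\lambda>\theta$.

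As $\lambda\downarrow\theta$, the vector $\mathrm{lo}(\lambda)$ increases to a limit $\mathbf{p}$, and $\mathrm{hi}(\lambda)$ decreases to a limit $\mathbf{q}$. Choose a rational $\lambda>\theta$ at which both are within $\nu/3$ of their limits. Among uncountably many shifts, some pair $\zeta<\zeta'$ has the same $\lambda$ and satisfies
$$\|\mathbf{p}-\mathbf{p}'\|\le\nu/3,\qquad\|\mathbf{q}-\mathbf{q}'\|\le\nu/3.\tag{4}$$

Suppose that $\theta\le\theta'$, and choose a rational $\mu$ with $\theta'<\mu<\min(\lambda,\theta'+\sigma/2)$. Take the two runs with the same large index. Advance whichever has the larger residual until each has, for the first time, residual at most $\mu$. Then hold the unprimed run at its state $\mathbf{w}^j$ and advance the primed run forever. This obeys the rule of Lemma 4.1, since the primed residual never falls below $\mu-\sigma/2$. Hence
$$\mathrm{lo}'^{\,j}(\mu)\ge\mathbf{w}^j-R/j.$$
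By Lemma 4.2, some coordinate satisfies $w^j_m\ge\mathrm{lo}^j_m(\mu)+\nu$. One coordinate $m$ does so for infinitely many $j$, and in the limit
$$p'_m\ge\mathrm{lo}'_m(\mu)\ge\mathrm{lo}_m(\mu)+\nu\ge\mathrm{lo}_m(\lambda)+\nu\ge p_m+2\nu/3.$$
This contradicts Eq. (4).

If $\theta>\theta'$, choose $\mu$ just above $\theta$ and hold the primed run instead. The same argument gives $q_m\le q'_m-2\nu/3$ for some $m$, again contradicting Eq. (4). ∎

**Theorem 4.4:** *For every attractive model and all initial messages, there is a nondecreasing function $\mathbf{z}(\zeta)$ such that, for almost every $\zeta$:*

1. *$\mathbf{z}(\zeta)$ is a fixed point of $f^\zeta$ at which the Jacobian has spectral radius less than one.*
2. *There is $b>0$ such that every run with step sizes at most $b$ converges to $\mathbf{z}(\zeta)$, however ties are broken.*

**Proof:** Let $Z(\zeta)$ be the set of limits of states $\mathbf{v}^j(t_j)$, where the largest step size of run $j$ and the residual $r^j(t_j)$ both tend to zero. Its elements are fixed points, and it is nonempty when $\zeta$ is good.

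If $\zeta<\zeta'$, every element of $Z(\zeta)$ is at most every element of $Z(\zeta')$. To see this, interleave the corresponding finite runs by advancing the one with the larger residual. When one finishes, its residual is at most $\sigma/2$ for large $j$, so the other may finish as well. Lemma 4.1 then gives the claim in the limit.

Choose $\mathbf{z}(\zeta)\in Z(\zeta)$ for good $\zeta$, and extend this to a nondecreasing function on $\mathbb{R}$. By Proposition 4.3 and Lebesgue's theorem on monotone functions, almost every $\zeta$ is good and is a point of differentiability. Fix such a $\zeta$. Continuity and the ordering just proved give $Z(\zeta)=\{\mathbf{z}(\zeta)\}$.

Differentiating the fixed point equation along good shifts yields
$$\dot{\mathbf{z}}=Df\,\dot{\mathbf{z}}+\partial_\zeta f.$$
Here $\dot{\mathbf{z}}\ge0$, the matrix $Df$ is nonnegative, and every entry of $\partial_\zeta f$ is positive. Hence $\dot{\mathbf{z}}>0$ and $Df\,\dot{\mathbf{z}}<\dot{\mathbf{z}}$ in every coordinate. This proves the first claim. It also shows that $f^\zeta$ contracts the norm $\max_m|v_m|/\dot z_m$ on a small closed ball $Q$ of this norm around $\mathbf{z}(\zeta)$.

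Suppose that runs with arbitrarily small steps avoid $Q$. Since $\zeta$ is good, they contain states whose residuals tend to zero. A limit point of these states is a second element of $Z(\zeta)$, which is impossible. All runs with small enough steps therefore enter $Q$, and Lemma 2.2 applies. ∎

Watanabe and Fukumizu (2009, Theorems 4 and 5) show that the Bethe free energy has a positive definite Hessian at any fixed point whose Jacobian has no eigenvalue in $[1,\infty)$. The limit in Theorem 4.4 is therefore a strict local minimum of the Bethe free energy.

## 5 Evaluation on Ising Grids

We next ask which fixed point RBP finds in a large network. Consider the $N\times N$ grid with periodic boundary and $n=N^2$ variables. Use a common coupling $J$ with $u=\tanh J>1/3$, so that the zero fixed point of the zero-field update $f^0$ is unstable. All runs start from $\mathbf{v}=0$, with arbitrary step sizes unless stated otherwise. We take $N$ large, and constants depend only on $J$.

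By monotonicity there is a greatest fixed point $\mathbf{z}^+$ and a least fixed point $\mathbf{z}^-$. We write $B$ for the *non-backtracking matrix*, with $B_{mk}=1$ if $k$ is an input of $m$ and $B_{mk}=0$ otherwise. Our first step is to show that an unopposed signal cannot stop partway across the grid.

**Lemma 5.1:** *There are $K,c,\xi_0>0$ with the following property. Let $0<\xi\le\xi_0$ and $h_i\ge-\xi$ for all $i$. Suppose a run reaches, or converges to, a state with*
$$r(\mathbf{v})\le\xi,\qquad\min_mv_m\ge-\xi,\qquad\max_mv_m\ge K\xi.$$
*Then the run converges to $\mathbf{z}^+$, and $\mathbf{z}^+\ge c$.*

**Proof:** Let $\mathbf{y}=\max(\mathbf{v},0)\in[0,J]^M$. Since $g$ is 1-Lipschitz,
$$y_m\ge f^0_m(\mathbf{y})-5\xi.\tag{5}$$

A graph of minimum degree at least two and average degree $\bar d$ has non-backtracking spectral radius at least $\bar d-1$, by the walk count of Alon, Hoory and Linial (2002). A sufficiently large square subgrid of fixed size therefore has spectral radius $\rho\in(1/u,3]$. Let $\phi\ge0$ be a corresponding eigenvector, with largest entry one and support $S$. Choose $\lambda,x_0>0$ such that $g(\rho x)\ge(1+\lambda)x$ on $[0,x_0]$, and put $c=x_0\min_S\phi$.

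If $\mathbf{y}>5\xi/\lambda$ on $S$, then $\mathbf{y}\ge c$ on $S$. Indeed, let $m$ minimize $y_m/\phi_m$ over $S$. Its inputs sum to at least $\rho y_m$, so Eq. (5) gives $y_m\ge g(\rho y_m)-5\xi$. This forces $y_m>x_0$, and the claim follows from the choice of $m$.

By symmetry, every message $m$ lies in a copy of $S$. For a constant $\ell$, every message of that copy can be reached from any input $k$ of $m$ in at most $\ell$ non-backtracking steps. Let $\mu=g(J)/J<1$, so that $g(x)\ge\mu x$ on $[0,J]$. By Eq. (5), we have $\mathbf{y}\ge\mu^\ell y_k-5\ell\xi$ on the copy.

Take $K=(5\ell+5/\lambda+1)/\mu^\ell$ and $\xi_0\le\min(c/K,\lambda c)$. Then $y_k\ge K\xi$ implies $y_m\ge c\ge K\xi$. Every message is reachable from every other, so $\mathbf{v}\in[c,J]^M$.

The map $f$ preserves this box, since $g(3c-\xi)\ge(1+\lambda)c-\xi\ge c$. In the coordinates $\log v_m$, its Jacobian has row sums $xg'(x+h_i)/g(x+h_i)$ with $x\in[3c,3J]$. For $h_i=0$ these are uniformly below one by strict concavity. They are smaller for $h_i>0$, and stay uniformly below one for $h_i\ge-\xi_0$ if $\xi_0$ is small. The box thus contains exactly one fixed point, which must be $\mathbf{z}^+$. Lemma 2.2 completes the proof. ∎

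**Weak Evidence**

When all the evidence is weak, RBP cannot divide the grid between two opposing signals.

**Theorem 5.2:** *For almost every $J$ with $\tanh J>1/3$ and all large $N$, the following holds whenever $|h_i|\le n^{-4}$ for all $i$. Every run converges to $\mathbf{z}^+\ge c$, converges to $\mathbf{z}^-\le-c$, or keeps all messages within $O(n^{-3/2})$ of zero forever.*

**Proof:** We first bound $(I-uB)^{-1}$. Suppose $(I-uB)\mathbf{y}=\mathbf{e}$, and let $w_i=\sum_ky_{k\to i}$. Solving the two equations on an edge gives
$$(1-u^2)y_{j\to i}=uw_j-u^2w_i+e_{j\to i}-ue_{i\to j}.\tag{6}$$
Summing over $j$ shows that $\|((1+3u^2)I-uA)\mathbf{w}\|\le8\|\mathbf{e}\|$, where $A$ is the adjacency matrix.

The points within $n^{-2}$ of the spectrum of $A$ have total length at most $2/N^2$. By the Borel–Cantelli lemma, for almost every $J$ the number $1/u+3u$ avoids them for all large $N$. Since $A$ is symmetric, $\|\mathbf{w}\|\le\|\mathbf{w}\|_2=O(n^{5/2})\|\mathbf{e}\|$. By Eq. (6), $\|(I-uB)^{-1}\|\le\Gamma$, where $\Gamma$ is a constant multiple of $n^{5/2}$.

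Put $\epsilon=n^{-4}$. Let $\mathbf{v}$ be the state at the end of a phase, or the limit of an infinite phase. By Theorem 3.1, $r(\mathbf{v})\le\theta_1\le\epsilon$. Since $g(x)=ux+O(x^3)$, there is a constant $C$ with
$$\|\mathbf{v}\|\le\Gamma\,(2\epsilon+C\|\mathbf{v}\|^3).$$
Hence either $\|\mathbf{v}\|\le\xi:=4\Gamma\epsilon=O(n^{-3/2})$, or $\|\mathbf{v}\|\ge(2C\Gamma)^{-1/2}=\Omega(n^{-5/4})$.

If every phase ends in the first case, the whole run stays within $\xi$ of zero, because phases are monotone. Otherwise consider the first phase that ends in the second case. If it raises messages, it ends with $\mathbf{v}\ge-\xi$ and $\max_mv_m\ge K\xi$, and Lemma 5.1 applies. A lowering phase is symmetric. ∎

Near zero the Jacobian has row sums close to $3u>1$, so any fixed point there is unstable. Theorem 4.4 therefore excludes the third alternative for almost every shift that keeps the fields in this range, once the steps are small enough. Synchronous propagation behaves very differently on an open set of such fields.

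**Proposition 5.3:** *Fix a sufficiently large $J$ and a step size $\eta$. Let $N$ be even and large, and put $\epsilon=n^{-4}$. Take any fields in $[\epsilon/2,\epsilon]$ on the upper half of the grid and in $[-\epsilon,-\epsilon/2]$ on the lower half. From some sweep on, synchronous BP gives all but $o(n)$ variables a belief whose mean has the sign of their field and magnitude above $1/2$.*

**Proof:** After $T$ sweeps, messages sent from distance more than $T$ from the lower half are at least $a_T$, where $a_0=0$ and $a_{t+1}=(1-\eta)a_t+\eta g(3a_t+\epsilon/2)$. This sequence grows geometrically while it is small, and the positive solution of $g(3x)=x$ is $J-O(e^{-4J})$. Thus $a_T\ge J-e^{-3J}$ for some $T=O(\eta^{-1}\log n)$.

Number the rows at that distance $0,\ldots,W$. The following bounds, mirrored at rows $W$ and $W-1$, hold at time $T$.

| Message | Lower bound | Resulting bound on its input sum |
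|---|---|---|
| sent from outside these rows, or leaving them | $-J$ | not needed |
| along row 0 | $-0.1$ | $-0.1-e^{-3J}$ |
| row 0 to row 1 | $-J+0.25$ | $-J-0.2$ |
| along row 1 | $J-1$ | $J-0.8$ |
| row 1 to row 0 | $J-e^{-3J}$ | $3J-2.05$ |
| row 1 to row 2 | $0$ | $J-1.75$ |
| sent from rows $2,\ldots,W-2$ | $J-0.05$ | $2J-0.1$ |

For large $J$, applying $g$ to the last column gives at least the middle column. Along row 0 this follows from $|g(x)|\le u|x|$ and $1-u\ge e^{-2J}$. The other cases follow from oddness and the identity
$$g(J+y)=J-\tfrac12\log(1+e^{-2y})+\tfrac12\log(1+e^{-4J-2y}).$$
The fields in these rows are positive, so the bounds persist forever. Beliefs in rows $2,\ldots,W-2$ then have mean at least $\tanh(3J-0.15)$. The lower half is symmetric. ∎

**A Single Strong Observation**

The mechanism that prevents opposing domains also lets one variable decide the outcome.

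**Theorem 5.4:** *For every $J$ with $\tanh J>1/3$ there are $K',\epsilon_0>0$, independent of $N$, with the following property. If $0<\epsilon\le\epsilon_0$, all fields are at least $-\epsilon$, and one field is at least $K'\epsilon$, then every run converges to $\mathbf{z}^+\ge c$.*

**Proof:** With the constants of Lemma 5.1, take $K'=(K+1)/\mu$ and $\epsilon_0=\min(\xi_0,J/K')$. Initially $r^-\le\epsilon$ and $r^+\ge g(K'\epsilon)\ge(K+1)\epsilon$, so the first phase raises messages. At its end, or in its limit, we have $\mathbf{v}\ge0$, and $r(\mathbf{v})\le\epsilon$ by Theorem 3.1. The messages leaving the distinguished variable are then at least $g(K'\epsilon)-\epsilon\ge K\epsilon$. Lemma 5.1 applies with $\xi=\epsilon$. ∎

For example, fix $\epsilon$, give one variable the field $K'\epsilon$, and give all the others $-\epsilon$. Then
$$P(\mathbf{x})/P(-\mathbf{x})\le\exp\Big(-2\epsilon\sum_ix_i+2(K'+1)\epsilon\Big),$$
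so the average of the true means is at most $o(1)$ as $N\to\infty$. Yet RBP assigns every variable a mean of at least $\tanh(4c-\epsilon)>0$. It converges with a constant average error, following one observation against $n-1$ others.

## 6 Discussion and Future Work

In this work we identified a quantity that residual scheduling never increases in attractive models. We used it to bound the halting time of RBP and to describe the outcome on grids, and we proved that small steps generically lead to a stable fixed point. To our knowledge, these are the first convergence guarantees for RBP that allow arbitrary graphs, arbitrarily strong interactions and evidence of both signs.

The guarantees of Elidan et al. (2006), like those of Ihler et al. (2005) and Mooij and Kappen (2007), rest on contraction and imply a unique fixed point. Later work developed cheaper or parallel residual schedules (Sutton and McCallum, 2007; Gonzalez et al., 2009; Aksenov et al., 2020), with running-time analysis mainly for chains and trees. Frommer and Szyld (2023) analyze greedy relaxation for positive definite and generalized diagonally dominant linear systems.

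For strongly coupled attractive models, the closest results are those of Dembo and Montanari (2010) and Koehler (2019). They concern synchronous BP with fields of one sign and initial messages of that sign, so no contradiction arises. In that setting Koehler proves convergence to the global Bethe optimum, which we do not claim for mixed fields.

Our proofs build on several ideas from monotone dynamics. It is known that monotone Boolean networks can be driven to a fixed point by a suitable order of updates (Melliti et al., 2013; Aracena et al., 2020). The second rule in Theorem 3.4 applies, at each scale, the standard device of exhausting moves in one direction before the other. Lemma 4.1 is a counterpart, for state-dependent schedules, of the no-passing rule of Middleton (1992). Bounding the exceptional cases along an ordered line follows the approach of Hirsch (1985) to cooperative flows. That theory does not apply directly, because an RBP update is neither continuous nor order preserving.

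Several questions remain open. Theorems 3.3 and 3.4 bound the time to reach any tolerance, but do not assert that the messages have a limit. Theorem 4.4 gives a limit, but no explicit bound on the step size it needs. We do not know whether exact RBP with a large constant step halts for almost every attractive model. Finally, frustrated and non-binary models fall outside our analysis, since a single update there can strengthen both sides. It would be interesting to find a measure of conflict for those models.
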